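# A Short Proof of Consistency for the Estimation of the Number of Possibly Equal Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passemier and Yao showed that the number of spikes of a high-dimensional covariance matrix is consistently estimated by thresholding the gaps between sample eigenvalues, even when some spikes coincide. Their proof relies on a central limit theorem for the outliers and on a fluctuation theorem for the eigenvalues at the edge of the bulk. We give a short proof that uses no limit theorem of random matrix theory. Its only random matrix inputs are Gordon's bound on the expected norm of a Gaussian matrix and the reduction of such a matrix to bidiagonal form. Equal and distinct spikes are treated by one argument, and the signals need only two moments.

## 1. Introduction

In the spiked population model of Johnstone [Joh01], a few directions carry signal and all the others carry only noise. We work with the form of the model studied by Passemier & Yao [PY14], in which an observation is

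$$
\mathsf x=\mathsf A f+\sigma\varepsilon\in\mathbb R^p. \tag{1}
$$

Here $f\in\mathbb R^{q_0}$ has independent coordinates of mean zero and variance one, $\mathsf A$ is a deterministic $p\times q_0$ matrix of rank $q_0\ge1$, $\sigma>0$, and $\varepsilon\sim\mathcal N(0,I_p)$ is independent of $f$. The covariance matrix of $\mathsf x$ is $\mathsf A\mathsf A^*+\sigma^2I_p$. The *spikes* are the nonzero eigenvalues $\alpha_1\ge\dots\ge\alpha_{q_0}$ of $\mathsf A\mathsf A^*$, listed with multiplicity.

The problem is to recover $q_0$ from $n$ observations when $p$ is comparable to $n$. Kritchman & Nadler [KN09] test the largest sample eigenvalues against Tracy–Widom quantiles, while Onatski [Ona09] builds a test from their differences. Passemier & Yao estimate $q_0$ by the position of the first small difference. They proved consistency for distinct spikes in [PY12] and for possibly equal spikes in [PY14].

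The purpose of this note is to give a simpler proof of the latter theorem. The only earlier proof we know is the original one, which deduces it from the fluctuation theory of spiked matrices. Consistency needs only one-sided bounds on the gaps, and we obtain these directly.

Section 2 recalls the estimator and states the theorem. Section 3 describes the method and compares it with earlier work. Concluding remarks follow, and the appendix contains the complete proof.

## 2. Main results

Let $\mathsf x_1,\dots,\mathsf x_n$ be independent copies of $\mathsf x$. Write $\lambda_{n,1}\ge\dots\ge\lambda_{n,p}$ for the eigenvalues of $\mathsf S_n=n^{-1}\sum_i\mathsf x_i\mathsf x_i^*$, and put

$$
\delta_{n,j}=\lambda_{n,j}-\lambda_{n,j+1}.
$$

We let $n\to\infty$ with $p/n\to c\in(0,\infty)$, keeping $q_0$, $\sigma$ and the law of $f$ fixed.

### 2.1. Previous work: consistency through limit theorems

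For a fixed integer $s>q_0$ and a threshold $d_n$, the estimator of [PY14] and its two-gap variant are

$$
\begin{aligned}
\hat q_n&=\min\{1\le j\le s:\ \delta_{n,j+1}<d_n\},\\
\hat q_n^*&=\min\{1\le j\le s:\ \max(\delta_{n,j+1},\delta_{n,j+2})<d_n\}.
\end{aligned}
$$

We read an empty minimum as $s$. The theorem of [PY14] concerns fixed spikes larger than $\sigma^2\sqrt c$, and assumes that the entries of $\mathsf x$ are symmetric with sub-exponential tails. Its proof has two main inputs.

- The central limit theorem of Bai & Yao [BY08] describes each cluster of outliers, at scale $n^{-1/2}$, by the spectrum of a Gaussian matrix. One also needs the gaps of this limit to have no atom at zero.
- A result of Benaych-Georges, Guionnet & Maida [BGGM11] places the subsequent eigenvalues within $O_{\mathbb P}(n^{-2/3})$ of the edge of the bulk.

Gaps inside a cluster, between clusters, and between the last cluster and the bulk are then examined separately.

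### 2.2. Estimation with possibly equal spikes

We prove the theorem in the following form, using neither of these inputs.

**Theorem 1.** *In model (1), let $p/n\to c\in(0,\infty)$ and suppose that the spikes, which may depend on $n$, satisfy $\liminf_n\alpha_{q_0}>\sigma^2\sqrt c$. If*

$$
n^{1/2}d_n\to0\qquad\text{and}\qquad n^{2/3}d_n\to+\infty,
$$

*then $\mathbb P(\hat q_n=\hat q_n^*=q_0)\to1$.*

Taking fixed spikes with arbitrary multiplicities gives Theorem 1 of [PY14], for the same range of thresholds. The symmetry and tail assumptions made there are not needed.

## 3. Method of proof and comparison

After a rotation, the normalized data matrix consists of $q_0$ signal rows and an independent block $Z$ of pure noise. The proof has three steps.

**The noise gaps are small (Lemma 1).** Test vectors with disjoint supports in the bidiagonal form of $Z$ bound its first few singular values from below. Gordon's inequality bounds their expectations from above. The two bounds agree up to $O(n^{-2/3})$, so no upper tail estimate is required.

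The variational use of tridiagonal models is due to Ramírez, Rider & Virág [RRV11]. Ledoux & Rider [LR10] use a test vector for the lower tail of the largest eigenvalue, and a longer argument for the upper tail. A bound on an expected norm is also paired with a Rayleigh quotient, at a coarser scale, in [DLH26, Lemma 2.3]. The comparison of $\mathsf S_n$ with pure noise by interlacing goes back to [Joh01].

**There are $q_0$ outliers (Lemma 2).** We need only that $\lambda_{n,q_0}$ stays a fixed distance above $\|Z\|^2$. This is a weak form of the phase transition of Baik & Silverstein [BS06] and Paul [Pau07]. We make the usual reduction to a block of the resolvent, as in [BGN12], and estimate that block with one geometric test vector. Bidiagonalization was applied to spiked models by Bloemendal & Virág [BV13].

**The gap below an outlier is not small (Lemma 3).** This step replaces the central limit theorem. Deleting a row of the data matrix bounds a gap from below by a product of two inner products. We take this device from Nguyen, Tao & Vu [NTV17, Section 4]. Christoffersen, Luh, O'Rourke & Shearer [CLOS25] adapted it to sample covariance matrices.

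In our normalization, those papers give gaps of order at least $n^{-1}$, which is below the noise scale $n^{-2/3}$. The additional observation here is that an outlier eigenvector has an inner product of order one with one of the $q_0$ signal rows. Deleting that row gives the scale $n^{-1/2}$, whatever the multiplicities are.

## 4. Concluding remarks

The consistency of the gap estimator does not depend on the limiting law of any eigenvalue. The signals enter only through their independence from the noise and the law of large numbers. The spikes enter only through a lower bound on the smallest one, so they may approach each other at any rate or tend to infinity.

The Gaussian law of the noise, which is part of model (1), is used in all three steps. We make no claim about non-Gaussian noise, which [PY12] allows in a different model with distinct spikes.

## Appendix A. Proof of Theorem 1

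Dividing $\mathsf x$ by $\sigma$ and $d_n$ by $\sigma^2$ reduces the theorem to $\sigma=1$. Write $q=q_0$, $m=p-q$, $\lambda_j=\lambda_{n,j}$ and $\delta_j=\delta_{n,j}$, and take $n$ large. We abbreviate "with probability tending to one" to w.h.p.

A deterministic rotation of $\mathbb R^p$ changes neither the $\lambda_j$ nor the law of the noise. So we may assume that $\mathsf A$ vanishes below its top $q\times q$ block $A_0$. Then

$$
\frac1{\sqrt n}(\mathsf x_1,\dots,\mathsf x_n)=\begin{pmatrix}Y\\ Z\end{pmatrix},\qquad Y=\frac1{\sqrt n}(A_0F+G),
$$

where the columns of $F$ are the signals. The $q\times n$ matrix $G$ and the $m\times n$ matrix $\sqrt n\,Z$ have independent standard normal entries, and $F,G,Z$ are independent. Let $y_1,\dots,y_q\in\mathbb R^n$ be the rows of $Y$. The matrix $\mathsf S_n$ has the same nonzero eigenvalues as

$$
T=Y^*Y+Z^*Z=\sum_{i=1}^q y_iy_i^*+Z^*Z. \tag{2}
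$$

We use Weyl's interlacing inequalities: if $M$ is symmetric and $H\succeq0$ has rank at most $r$, the eigenvalues in decreasing order satisfy

$$
\lambda_{j+r}(M+H)\le\lambda_j(M)\le\lambda_j(M+H). \tag{3}
$$

We also use two classical facts about Gaussian matrices, and recall why they hold.

**Proposition 1** (Gordon; see [DS01, Theorem II.13]). *We have $\mathbb E\|Z\|\le\beta_n:=1+\sqrt{m/n}$.*

This is the Sudakov–Fernique comparison of the processes $\sqrt n\langle u,Zv\rangle$ and $\langle g,u\rangle+\langle h,v\rangle$, indexed by unit vectors $u,v$, where $g,h$ are independent standard Gaussian vectors. The mean square increments of the second process exceed those of the first by $2(1-\langle u,u'\rangle)(1-\langle v,v'\rangle)\ge0$.

**Proposition 2** ([Sil85], [DE02]). *There are random orthogonal matrices $U,V$ with $Ve_1=e_1$ such that $B=U^*ZV$ is upper bidiagonal and the variables*

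$$
\sqrt n\,B_{ii}\sim\chi_{m-i+1},\qquad \sqrt n\,B_{i,i+1}\sim\chi_{n-i}\qquad(1\le i<\min(m,n))
$$

*are independent.*

To obtain $B$, reflect the first column onto the first axis. Then reflect the last $n-1$ entries of the first row onto the second axis, and repeat on the remaining block. Each reflection is independent of the entries still to be treated, so these stay independent and Gaussian. No reflection on the right moves $e_1$.

The standard bounds $\nu-1\le(\mathbb E\chi_\nu)^2\le\nu$ give, uniformly in $i<\min(m,n)$,

$$
\mathbb EB_{ii}=\sqrt{\frac mn}+O\Big(\frac in\Big),\qquad
\mathbb EB_{i,i+1}=1+O\Big(\frac in\Big),\qquad
\operatorname{Var}B_{ii},\ \operatorname{Var}B_{i,i+1}\le\frac1n. \tag{4}
$$

Let $z_1\ge z_2\ge\cdots$ be the singular values of $Z$, which are also those of $B$.

**Lemma 1.** *For each fixed $k\geq1$, $\ \mathbb E|z_k-\beta_n|=O(n^{-2/3})$.*

*Proof.* Let $L=\lceil n^{1/3}\rceil$. For $1\le r\le k$, define the unit vector $w=w^{(r)}\in\mathbb R^n$ by

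$$
w_i=\sqrt{2/L}\,\sin(\pi i/L)\quad\text{for }(r-1)L<i<rL,\qquad w_i=0\quad\text{otherwise}.
$$

On its support, $w_{i-1}+w_{i+1}=2\cos(\pi/L)w_i$. Hence $\sum_iw_iw_{i+1}=\cos(\pi/L)$. Put

$$
\tau_r=\sum_iw_i(Bw)_i=\sum_i\big(B_{ii}w_i^2+B_{i,i+1}w_iw_{i+1}\big),
$$

so that $\tau_r\le\|Bw^{(r)}\|$. By (4), independence and the bound $w_i^2\le2/L$,

$$
\begin{aligned}
\mathbb E\tau_r&=\sqrt{m/n}+\cos(\pi/L)+O(L/n)=\beta_n+O(n^{-2/3}),\\
\operatorname{Var}\tau_r&\le 2L\,(2/L)^2/n=O(n^{-4/3}).
\end{aligned}
$$

Therefore $\Delta=\max_{r\le k}|\tau_r-\beta_n|$ satisfies $\mathbb E\Delta=O(n^{-2/3})$.

The vectors $w^{(r)}$ are orthonormal. Their images $Bw^{(r)}$ are orthogonal, being supported in the disjoint intervals $[(r-1)L,rL)$. The min-max principle gives $z_k\ge\min_r\|Bw^{(r)}\|\ge\beta_n-\Delta$. Consequently

$$
|z_k-\beta_n|\le z_k-\beta_n+2\Delta\le\|Z\|-\beta_n+2\Delta.
$$

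Take expectations and apply Proposition 1. ∎

**Lemma 2.** *There is a constant $\eta>0$ such that $\lambda_q\ge\|Z\|^2+\eta$ w.h.p.*

*Proof.* Fix $\alpha$ with $\sqrt c<\alpha<\liminf\alpha_q$. By the law of large numbers, $n^{-1}\binom FG\binom FG^*\to I_{2q}$ in probability. Hence, w.h.p.,

$$
YY^*\succeq(1-o_{\mathbb P}(1))(A_0A_0^*+I_q)\succeq(1+\alpha)I_q.
$$

For this proof only, rotate $\mathbb R^n$ so that the $y_i$ lie in the span of $e_1,\dots,e_q$. The rotation preserves $\lambda_q$ and $\|Z\|$. It depends only on $Y$, so it also preserves the law of $Z$. If $P$ is the orthogonal projection onto that span, then w.h.p.

$$
T\succeq(1+\alpha)P+Z^*Z. \tag{5}
$$

Set

$$
b=(1+\sqrt c)^2,\qquad \rho=\frac{\sqrt c}\alpha<1,\qquad \eta=\frac{(\alpha-\sqrt c)^2}{3\alpha},\qquad t=b+2\eta.
$$

Then $t>(\sqrt c+\rho)^2$, while

$$
(\sqrt c+\rho)^2+(1+\alpha)(1-\rho^2)=(1+\alpha)(1+c/\alpha)=b+3\eta>t.
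$$

It follows that

$$
\gamma:=\frac{1-\rho^2}{t-(\sqrt c+\rho)^2}>\frac1{1+\alpha}. \tag{6}
$$

By Lemma 1, the event $\Omega=\{\|Z\|^2\le b+\eta\}$ holds w.h.p. Define $R=(tI-Z^*Z)^{-1}$ on $\Omega$ and $R=0$ elsewhere. Thus $\|R\|\le1/\eta$, and $R$ is positive definite on $\Omega$.

Take $w_i=\sqrt{1-\rho^2}\,\rho^{i-1}$ for $1\le i\le n$, so that $\|w\|\le1$. By (4), $(Bw)_i\to(\sqrt c+\rho)w_i$ in probability for each fixed $i$. Keeping an arbitrarily large fixed number of coordinates, we get

$$
\|Bw\|^2\ge(\sqrt c+\rho)^2-o_{\mathbb P}(1).
$$

Since $Ve_1=e_1$, we have $R_{11}=e_1^*(tI-B^*B)^{-1}e_1$ on $\Omega$. There the Cauchy–Schwarz inequality gives

$$
1-\rho^2=\langle e_1,w\rangle^2\le R_{11}\;w^*(tI-B^*B)w\le R_{11}\big(t-\|Bw\|^2\big).
$$

Hence $R_{11}\ge\gamma-o_{\mathbb P}(1)$.

The law of $R$ is invariant under permutations of the coordinates. So the same bound holds for $R_{22},\dots,R_{qq}$, and for $i\ne j$,

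$$
(n-1)\,\mathbb ER_{ij}^2\le\mathbb E\|Re_i\|^2\le\eta^{-2}.
$$

By (6), all eigenvalues of the upper left $q\times q$ block of $R$ therefore exceed $1/(1+\alpha)$ w.h.p. They are the nonzero eigenvalues of $R^{1/2}PR^{1/2}$. By (5), w.h.p.,

$$
R^{1/2}(T-tI)R^{1/2}\succeq(1+\alpha)R^{1/2}PR^{1/2}-I,
$$

and the right side has $q$ positive eigenvalues. By Sylvester's law of inertia, $T-tI$ has at least $q$ positive eigenvalues. Thus $\lambda_q>t\ge\|Z\|^2+\eta$ w.h.p. ∎

**Lemma 3.** *For all $d,\eta>0$ and $1\le j\le q$,*

$$
\mathbb P\big(\delta_j<d,\ \lambda_j\ge\|Z\|^2+\eta\big)\le q^{3/2}\,d\,\sqrt{n/\eta}.
$$

*Proof.* Let $u$ be a unit eigenvector of $T$ for $\lambda_j$. For $i\le q$, let $T_i=T-y_iy_i^*$ and $\mu_i=\lambda_j(T_i)$. Choose a unit eigenvector $v_i$ of $T_i$ for $\mu_i$, as a measurable function of $T_i$. By (3), $\lambda_{j+1}\le\mu_i\le\lambda_j$, so

$$
|\langle u,y_i\rangle\langle y_i,v_i\rangle|=|u^*(T-T_i)v_i|=(\lambda_j-\mu_i)\,|\langle u,v_i\rangle|\le\delta_j. \tag{7}
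$$

On the event in the statement, (2) gives

$$
\sum_{i=1}^q\langle u,y_i\rangle^2=\lambda_j-\|Zu\|^2\ge\eta.
$$

Some $i\le q$ then has $|\langle u,y_i\rangle|\ge\sqrt{\eta/q}$, and (7) forces

$$
|\langle y_i,v_i\rangle|\le d\sqrt{q/\eta}. \tag{8}
$$

Now fix $i$ and condition on $F$, on $Z$, and on all rows of $G$ except the $i$-th. This determines $T_i$ and $v_i$. The variable $\langle y_i,v_i\rangle$ is then normal with variance $1/n$, so its density is at most $\sqrt{n/(2\pi)}\le\sqrt n/2$. Thus (8) has probability at most $d\sqrt{qn/\eta}$. Summing over the $q$ values of $i$ proves the lemma. ∎

**Proof of Theorem 1.** We compare $\delta_j$ with $d_n$ for $1\le j\le q+2$.

*Case of $j=q+1,\,q+2$.* By (2) and (3), $z_{q+3}^2\le\lambda_{q+3}\le\lambda_{q+1}\le z_1^2$. Lemma 1 and Markov's inequality give

$$
\delta_j\le z_1^2-z_{q+3}^2=O_{\mathbb P}(n^{-2/3}).
$$

Since $n^{2/3}d_n\to+\infty$, we have $\mathbb P(\delta_j\ge d_n)\to0$.

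*Case of $1\le j\le q$.* Take $\eta$ from Lemma 2. Since $\lambda_j\ge\lambda_q$ and $n^{1/2}d_n\to0$, Lemma 3 gives

$$
\mathbb P(\delta_j<d_n)\le\mathbb P\big(\lambda_q<\|Z\|^2+\eta\big)+q^{3/2}d_n\sqrt{n/\eta}\longrightarrow0.
$$

*Conclusion.* W.h.p. the gaps $\delta_1,\dots,\delta_q$ are all at least $d_n$, while $\delta_{q+1}$ and $\delta_{q+2}$ are smaller than $d_n$. On this event $\hat q_n=\hat q_n^*=q_0$. ∎
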